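# Constant Average Time per Local Optimum: Iterated Local Search on Random NK-Landscapes and Smoothed Bounded-Occurrence MAX-kSAT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterated local search kicks a few bits of a local optimum and then descends again. We prove that a whole iteration, including the descent to an exact local optimum, needs $O(1)$ expected amortized update work. The result holds for $k$-bounded functions with fixed $k$ whose weights are independent, lie in $[-1,1]$, and have densities bounded by a fixed $\phi$. The variables may interact in any pattern of bounded occurrence, or at random as in NK-Landscapes. Kicks must have bounded size and be either spread at random or independent of the instance. The start and the pivot rule are arbitrary, as is the acceptance rule, provided that it never rejects an improvement. With $N$ variables, $T$ iterations take $e^{O(\phi)}(N+T)$ expected work, and the exponential dependence on $\phi$ is necessary for $k\ge6$. Work equals running time, up to a constant, when moves are selected in constant time. On uniform NK-Landscapes with fixed $K\ge1$, a simple version of the search visits exponentially many distinct local optima at constant average time each.

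**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Theory, Algorithms

**Keywords:** Iterated Local Search, Smoothed Analysis, NK-Landscapes, MAX-kSAT, Lookahead

## 1. INTRODUCTION

Whitley and Chen [15] showed that a modified steepest descent on a $k$-bounded pseudo-Boolean function takes $O(1)$ average time per move. The product of a local search, however, is a local optimum, and with random restarts each optimum still costs $\Omega(N)$. They proposed replacing restarts by short random kicks. The kick is cheap, but this helps only if the descent that follows is also cheap. That such descents tend to be fast is one of the standard arguments for iterated local search [7].

For small integer weights the explanation is simple: a kick adds $O(1)$ to the evaluation, and each move removes at least 1. For real weights this fails. The smallest gain in an NK-Landscape is typically of order $1/N$ or less, so the same argument allows $N$ moves per kick. For worst case weights, a descent can be exponentially long even at degree four [9, 10].

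Smoothed analysis gives polynomial bounds for one descent on sparse instances [3, 5, 13]. For bounded-degree Max-Cut, the best published bound we know is the $O(\phi N^3)$ of Giannakopoulos et al. [5]. Angel et al. [1] conjecture a quasi-linear bound for complete graphs and suggest that it may hold more widely. Simulations of NK-Landscapes show walks of linear length [12]. None of these results gives a bound per kick that is independent of $N$.

We prove such a bound. Every variable has a *price*, fixed by the instance, and the work of any run is covered by paying that price once at the start and once whenever the variable is kicked. With random weights and a bounded-occurrence or sparse random structure, all moments of the prices are bounded independently of $N$ (Theorem 1). Thus the first descent takes $O(N)$ expected work, and each later iteration with a random kick takes $O(1)$ on average. No Tabu mechanism is needed.

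The result extends to the statistical lookahead of [15] on real-valued NK-Landscapes. Under bounded occurrence it also extends to Hamming ball lookahead, and to landscapes that change during the search according to a schedule fixed in advance (Theorem 2). On uniform NK-Landscapes, a simple kick makes a constant fraction of the iterations find a new optimum (Theorem 3). Finally, for $k\ge6$ we determine how the cost depends on the density bound $\phi$. The worst cost per iteration is $\phi^{1+o(1)}$ on structures of polynomial growth, but $e^{\Theta(\phi)}$ on general structures of bounded occurrence (Theorems 1 and 4).

Three earlier ideas enter the upper bound. Selecting independent gains is standard in smoothed analysis [4]. Nanda et al. [11] use percolation to control zero temperature spin dynamics. Tamuz and Tessler [14] use an energy with slowly varying weights to bound flips in majority dynamics on slowly growing graphs. Our graphs may grow exponentially, far faster than such weights can decay. We get around this by showing that the places needing a large weight are superpolynomially rare.

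## 2. LANDSCAPES WITH RANDOM WEIGHTS

We minimize

$$f(x)=\sum_j w_j\,g_j(x),\qquad x\in\{0,1\}^N .$$

Each *term* $g_j$ takes values in $[0,1]$ and depends only on a nonempty *scope* of at most $k$ variables. We require the following condition, which is automatic for 0/1 terms.

**(G)** If a bit flip changes some $g_j(x)$, then it changes some $g_j(x)$ by at least $1/2$.

The list of terms is the *structure*. Given the structure, the weights $w_j\in[-1,1]$ are independent, with arbitrary densities bounded by $\phi\ge1$.

In weighted MAX-kSAT, $g_j$ indicates that clause $j$ is false. An NK-Landscape [6] has $N$ subfunctions. Subfunction $i$ reads bit $i$ and $K=k-1$ other bits, which are either the next $K$ bits (*adjacent*) or chosen uniformly (*random*). The indicator of each table row is a term, and the table entry is its weight. In a *uniform* NK-Landscape the entries are uniform on $[0,1]$, so $\phi=1$.

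Let $d_v$ be one plus the number of terms whose scope contains $v$, and let $d(S)=\sum_{v\in S}d_v$. Two variables are *neighbors* if they share a scope. Paths, distances and connected sets refer to this graph. A variable $v$ and its neighbors number at most $kd_v$.

A family of possibly random structures is *tame* if for every $\lambda\ge1$ there is a number $A(\lambda)$ such that, for all $N$, $v$ and $s$,

$$\mathbb E\sum_{\substack{S\ni v\ \text{connected}\\ |S|\le s}}\lambda^{d(S)}\le A(\lambda)^s. \tag{1}$$

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend on $k$, the family of structures and the kick size, but never on $N$, $T$ or $\phi$.

**Lemma 1.** The following are tame: structures of *bounded occurrence*, meaning $d_v\le D$ for a fixed $D$; random NK-Landscapes; and uniformly random $k$-SAT formulas with $O(N)$ clauses.

**Proof:** It suffices to bound the sum over $|S|=s$. In the first case, each such $S$ is the set visited by a walk of length $2(s-1)$ from $v$. There are at most $(kD)^{2s}$ such sets, and $d(S)\le Ds$.

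In the other cases there are $O(N)$ independent scopes $E_i$. Fix $S$ and put $z=N/s$, $a_i=|E_i\cap S|$ and $\mu=\lambda^{k2^k}$. If $S$ is connected, then $\sum_i(a_i-1)^+\ge s-1$. Therefore

$$\lambda^{d(S)}\mathbf 1[S\text{ connected}]\le\lambda^s z^{1-s}\prod_i\mu^{\mathbf 1[a_i>0]}z^{(a_i-1)^+}.$$

The probability that exactly $b$ of the randomly chosen members of $E_i$ lie in $S$ is at most $\binom kb(2/z)^b$. Hence the factor of an NK subfunction with $i\in S$ has mean at most $\mu3^k$. Every other factor has mean at most $1+\mu3^k/z$. The product thus has mean at most $B^s$, for some $B$ independent of $N$ and $s$. There are $\binom{N-1}{s-1}\le e^sz^{s-1}$ choices of $S$, which gives (1). □

The *gain* of a flip is the amount by which it lowers $f$. Let $\delta_v$ be the minimum of 1 and all positive gains of flipping $v$, over all $x$. For an integer $y\ge1$, put

$$\varepsilon_y=e^{-y}/(2\phi),$$

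and call $v$ *$y$-flat* if $\delta_v<\varepsilon_y$. From now on $A=A(2^{k+1})$. Note that $A\ge4$.

**Lemma 2.** Consider the connected sets $S\ni v$ with $|S|\le s$. Then

$$\Pr[\text{some }S\text{ contains at least }b\text{ variables that are }y\text{-flat}]\le A^se^{-yb/k}, \tag{2}$$

$$\Pr[\text{some }S\text{ has }d(S)\ge b]\le A^se^{-b}. \tag{3}$$

**Proof:** Fix the structure and a set $U$. The gain of flipping $u$ is one of at most $2^{kd_u}$ linear forms in the weights. Choose a nonzero form for each $u\in U$.

Take $u_1\in U$. By (G), some weight $w_{j_1}$ has a coefficient of absolute value at least $1/2$ in its form. Delete the scope of $j_1$ from $U$ and repeat. This produces $u_1,\dots,u_m$ with $m\ge|U|/k$, where the form of $u_i$ does not involve $w_{j_1},\dots,w_{j_{i-1}}$.

Reveal all other weights, and then $w_{j_m},\dots,w_{j_1}$ in that order. Each step determines one selected form, which falls in $(0,\varepsilon_y)$ with conditional probability at most $2\phi\varepsilon_y=e^{-y}$. So all of $U$ is $y$-flat with probability at most $2^{kd(U)}e^{-y|U|/k}$.

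Sum over the at most $2^{d(S)}$ subsets $U$ of $S$ with $|U|\ge b$, and apply (1). This proves (2). Inequality (3) follows from (1) and Markov's inequality. □

This is the only use of the densities. The lemma also holds, with $\phi=1$ and for every $q$, on NKq-Landscapes with entries uniform on $\{0,1/q,\dots,(q-1)/q\}$. There each gain is a multiple of $1/q$, so the conditional probability above is at most $\varepsilon_y$.

## 3. ITERATED LOCAL SEARCH

A *descent* makes strictly improving flips, chosen in any way, until it reaches a local minimum. A *run* begins with a descent from any point to a local minimum $x_0$. Iteration $t$ then has three steps.

1. Flip a set of at most $r$ bits of $x_{t-1}$. This is the *kick*.
2. Descend to a local minimum $x'$.
3. Either accept, setting $x_t=x'$, or reject, setting $x_t=x_{t-1}$. Rejection is allowed only if $f(x')\ge f(x_{t-1})$.

Step 3 covers elitist acceptance, Metropolis acceptance and accepting every iteration. The *work* of a run is the sum of $d_v$ over all flips in its kicks and descents. In particular, it bounds the number of moves.

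With the gain vector and the buffer of improving moves from [15], flipping $v$ takes $O(d_v)$ arithmetic operations. The solution is kept in place, and a rejected iteration is undone by reversing its flips. Apart from the $O(\sum_v d_v)$ initialization, running time is therefore proportional to work whenever a move is selected in $O(1)$ time. This includes next descent and the sampled steepest descent of [15]. Exact steepest descent with a heap costs an extra factor $O(\log N)$ in time.

### 3.1 Flips with Small Gains

A *$y$-trap* is a connected set of exactly $y$ variables, all of them $y$-flat. Let $Z_u$ be the least integer $z\ge1$ such that

(i) no $y$-trap with $y\ge z$ contains $u$ or a neighbor of $u$, and

(ii) every variable $v$ within distance $z$ of $u$ has $d_v\le e^z$.

**Lemma 3.** Consider a sequence of flips, some of which are *forced*, while all the others are improving. Suppose $u$ has $\kappa_u$ forced flips and $n_u$ unforced flips. Let $\iota_u$ be 1 if flipping $u$ is improving at the start, and 0 otherwise. Then

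$$\sum_v d_vn_v\le C\sum_u e^{4Z_u}(\iota_u+\kappa_u+\phi\,\delta_un_u).$$

**Proof:** Fix $v$, and let $y=y(v)$ be the least positive integer such that $v$ lies in no $y$-trap. Any $u$ that is not $y$-flat satisfies

$$n_u\le2\phi e^y\delta_un_u. \tag{4}$$

If $v$ is not $y$-flat, set $\bar Q_v=\{v\}$.

Otherwise, let $Q$ be the component of $v$ among the $y$-flat variables, let $\partial Q$ be its set of outside neighbors, and set $\bar Q_v=Q\cup\partial Q$. Then $|Q|<y$, and (4) holds on $\partial Q$. Cut the sequence at every forced flip in $Q$ and at every flip in $\partial Q$. Within one piece, the weighted sum of the terms meeting $Q$ is a function of the bits in $Q$ alone, and each flip in $Q$ lowers it. So a piece contains fewer than $2^y$ flips in $Q$. The first piece contains none unless $\iota_u=1$ for some $u\in Q$.

In both cases we obtain

$$n_v\le2(2e)^y\sum_{u\in\bar Q_v}(\iota_u+\kappa_u+\phi\,\delta_un_u). \tag{5}$$

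Now fix $u$, and suppose that $u\in\bar Q_v$ and $y(v)=y$. We claim that $y\le Z_u$. This is clear for $y=1$. For $y\ge2$, the variable $v$ lies in a $(y-1)$-trap. Hence so does every member of the component of $v$ among the $(y-1)$-flat variables. That component contains $u$ or a neighbor of $u$, so (i) gives $y-1<Z_u$.

Such a $v$ either equals $u$ or lies in a $y$-flat component of size less than $y$ that contains $u$ or a neighbor of $u$. There are at most $kd_uy$ such variables, all within distance $y$ of $u$. By (ii), $d_u$ and $d_v$ are at most $e^{Z_u}$. Multiply (5) by $d_v$ and sum over $v$. The total coefficient of $u$ is at most

$$\sum_{y\le Z_u}2(2e)^y\,ky\,e^{2Z_u}\le Ce^{4Z_u}.\qquad\square$$

**Lemma 4.** There is a constant $c_0>0$ such that, for all $v$, all integers $\ell\ge0$ and all real $z\ge0$,

$$\Pr[\text{some }u\text{ within distance }\ell\text{ of }v\text{ has }Z_u>z]\le CA^\ell e^{-c_0z^2}.$$

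**Proof:** After adjusting the constants, we may assume that $z$ is a positive integer. If (i) fails at $u$, then a path from $v$ to $u$ together with the trap is a connected set of size at most $\ell+1+y$. If (ii) fails, then a path with at most $\ell+z+1$ variables joins $v$ to a variable $v'$ with $d_{v'}>e^z$. By (2) and (3), the probability is at most

$$\sum_{y\ge z}A^{\ell+1+y}e^{-y^2/k}+A^{\ell+z+1}e^{-e^z}\le CA^\ell e^{-z^2/(2k)}.\qquad\square$$

### 3.2 Reweighting the Evaluation Function

The decrease of $f$ bounds $\sum_u\delta_un_u$. Lemma 3 needs a bound on this sum with the factors $e^{4Z_u}$ included. We therefore build a reweighted copy of $f$ that still falls with every improving flip. It is used only in the analysis.

Put $y_0=\lceil48k\ln A\rceil$ and $\gamma=\varepsilon_{y_0}/(4y_0)$. Thus $\gamma<1$ and $\gamma=\Theta(1/\phi)$. Call $v$ *firm* if it is not $y_0$-flat and $d_v\le y_0$. Let $F(P)$ be the number of firm variables on a path $P$, including its ends. A single variable counts as a path.

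For a number $\alpha\ge0$ chosen below, put $H=e^{4\alpha}$ and define

$$h_v=\max\Big\{H,\ \max_u\ \max_{P\text{ from }v\text{ to }u}e^{4Z_u-\gamma F(P)}\Big\}.$$

In particular $e^{4Z_v}\le e\,h_v$. Let $h^*_j$ be the largest $h_v$ in the scope of term $j$, and let

$$\Phi(x)=\sum_jh_j^*\,w_j\,g_j(x).$$

**Lemma 5.** An improving flip of $v$ lowers $\Phi$ by at least $h_v\delta_v/2$. Any flip of $v$ changes $\Phi$ by at most $e\,d_vh_v$. Also $|\Phi(x)|\le\sum_vd_vh_v$.

**Proof:** A path starting at a neighbor of $v$ can be extended or shortened so that it starts at $v$. This raises $F$ by at most 1, and does not raise it unless $v$ is firm. So for every term $j$ containing $v$, we have $h_j^*=h_v$ if $v$ is not firm, and $h_v\le h^*_j\le e^\gamma h_v$ if it is.

Consider a flip of $v$ with gain $\Gamma\ge\delta_v$. If $v$ is not firm, $\Phi$ falls by exactly $h_v\Gamma$. If $v$ is firm, $\Phi$ falls by at least $h_v(\Gamma-(e^\gamma-1)d_v)$, and

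$$(e^\gamma-1)d_v\le2\gamma y_0=\varepsilon_{y_0}/2\le\delta_v/2 .$$

The other two claims follow because $|w_j|\le1$ and $0\le g_j\le1$. □

A structure of bounded occurrence has *polynomial growth* if every ball of radius $\ell$ contains at most $C(\ell+1)^\nu$ variables, for a fixed $\nu$. Adjacent NK-Landscapes and lattices are examples. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $C_p$ for a constant that may also depend on $p$.

**Lemma 6.** One can choose $H\le e^{C\phi}$ so that $\|h_v\|_p\le C_pH$ for all $v$ and all $p\ge1$. Under polynomial growth one can instead choose $H\le Ce^{C\sqrt{\ln\phi}}$.

**Proof:** Call a path $P$ from $v$ to $u$ a *witness* if $4Z_u-\gamma F(P)>4\alpha$. Let $W(\ell,z)$ be the event that $v$ has a witness with $\ell$ edges and $Z_u>z$. We distinguish two cases.

First suppose $F(P)<\ell/2$. Then at least a quarter of the variables on $P$ are $y_0$-flat, or at least a quarter have $d$-value above $y_0$. By (2) and (3), such a path exists with probability at most

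$$2A^{\ell+1}e^{-y_0(\ell+1)/(4k)}\le A^{-11\ell}.$$

Lemma 4 also bounds the probability of this case. Taking the geometric mean of the two bounds gives $CA^{-5\ell}e^{-c_0z^2/2}$.

Now suppose $F(P)\ge\ell/2$. Then $Z_u$ exceeds both $z$ and $\alpha+\gamma\ell/8$. By Lemma 4, this case has probability at most

$$CA^\ell\,e^{-c_0z^2/2}\,e^{-c_0(\alpha+\gamma\ell/8)^2/2}. \tag{6}$$

Choose $\alpha=48\ln A/(c_0\gamma)=O(\phi)$. Since $(\alpha+\gamma\ell/8)^2\ge\alpha\gamma\ell/4$, the last factor is at most $A^{-6\ell}$. Hence

$$\Pr[W(\ell,z)]\le CA^{-5\ell}e^{-c_0z^2/2}. \tag{7}$$

Summing over $\ell$ gives

$$\Pr[h_v>\max(H,e^{4z})]\le Ce^{-c_0z^2/2}, \tag{8}$$

and so $\|h_v\|_p\le H+C_p$.

Under polynomial growth, apply Lemma 4 with $\ell=0$ to each variable in the ball. This replaces $A^\ell$ in (6) by $(\ell+1)^\nu$. The sum of (6) over $\ell$ is then at most $C\gamma^{-\nu-1}e^{-c_0\alpha^2/2}e^{-c_0z^2/2}$. So (8) holds with $\alpha^2=2(\nu+1)\ln(1/\gamma)/c_0$. □

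### 3.3 The O(1) Cost per Iteration

**Theorem 1.** Fix $k$, the kick size $r$ and a tame family of structures, with terms and weights as in Section 2. There are prices $\pi_v$, determined by the instance, such that every run has work at most

$$\sum_v\pi_v\,(1+\text{number of kicks containing }v).$$

For all $v$ and $p\ge1$ we have $\|\pi_v\|_p\le C_pe^{C\phi}$. Under polynomial growth we have $\|\pi_v\|_p\le C_p\,\phi\,e^{C\sqrt{\ln\phi}}$.

**Proof:** The first descent and the accepted iterations form one sequence of flips, in which the kicks are the forced flips. Lemma 5 gives

$$\sum_uh_u\delta_un_u\le C\sum_ud_uh_u(1+\kappa_u).$$

By Lemma 3 and $e^{4Z_u}\le e\,h_u$, the work of this sequence is at most

$$C\phi\sum_ud_uh_u(1+\kappa_u). \tag{9}$$

A rejection can raise $\Phi$, so rejected iterations need a separate argument. Take one with kick $R$, and let $n_u$ count the flips of its descent. The kick raises $f$ by at most $d(R)$, and the iteration ends no lower than it began. Hence $\sum_u\delta_un_u\le d(R)$. In particular, the descent flips at most $d(R)/\varepsilon_{y_0}$ firm variables.

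The iteration starts at a local minimum, so a variable outside $R$ can flip only after one of its neighbors has flipped. Every flipped $u$ is therefore joined to some $v\in R$ by a path $P$ whose variables other than $v$ were all flipped in the descent. For this path,

$$\gamma F(P)\le\gamma\big(1+d(R)/\varepsilon_{y_0}\big)\le1+d(R).$$

The definition of $h_v$ now gives $e^{4Z_u}\le e^{1+d(R)}h_v$. Apply Lemma 3 to this iteration alone, with all $\iota_u=0$. Its work is at most

$$C\phi\,e^{2d(R)}\max_{v\in R}h_v. \tag{10}$$

Define

$$\pi_v=C\phi H\big((h_v/H)^2+e^{4rd_v}\big),$$

with $C$ large enough. Since $ab\le a^2+b^2$ and $d(R)\le r\max_{v\in R}d_v$, expression (9) is at most $\sum_u\pi_u(1+\kappa_u)$, and (10) is at most $\sum_{v\in R}\pi_v$. The moment bounds follow from Lemma 6 and from (1) with $s=1$. □

**Corollary:** Under the assumptions of Theorem 1, the first descent and $T$ iterations take $O(e^{C\phi}(N+T))$ expected work in each of the following cases.

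(a) The kicks are independent of the instance.

(b) Given the instance and the past, each $v$ lies in the next kick with probability $O(d_v/N)$.

**Proof:** Each kick has expected price at most $r\max_v\mathbb E\pi_v$ in case (a), and $O(\max_v\mathbb E[\pi_vd_v])$ in case (b). Also $\mathbb E[\pi_vd_v]\le\|\pi_v\|_2\|d_v\|_2$, and $\|d_v\|_2\le C$ by (1). □

Case (a) includes the fixed length random walks proposed in [15]. For a deterministic structure it includes any kick sequence fixed in advance. Taking $T=0$ shows that, for fixed $\phi$, the longest descent in the whole landscape has expected length $O(N)$.

### 3.4 Lookahead

Whitley and Chen also search on the surrogate $Avg(N(x))$, the mean of $f$ over the $N$ points at Hamming distance 1 from $x$. On an NK-Landscape this function has the same weights and scopes as $f$. The term of a table row becomes $1-k/N$ if $x$ matches the row, $1/N$ if $x$ misses it in exactly one bit, and 0 otherwise. Flipping $v$ changes the term of a matched row containing $v$ by $1-(k+1)/N$, so (G) holds for $N\ge2k+2$. Theorem 1 and its Corollary therefore apply when the table entries have bounded densities and the surrogate guides both descent and acceptance.

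Next consider moves of up to $\rho$ bits, with $\rho$ fixed, on a structure of bounded occurrence with 0/1 terms. As Chicano et al. [2] observed, the gain of a move is the sum of the gains of its connected components. So a point with no improving connected move is optimal in its Hamming ball of radius $\rho$. Moreover, a best move in that ball with the fewest bits splits into improving connected moves.

Introduce a bit $z_S$ for each connected set $S$ of at most $\rho$ variables, and substitute $x_v=\bigoplus_{S\ni v}z_S$. The new structure has bounded scopes and bounded occurrence. Its single flips are exactly the connected moves, and a kick of $v$ is a flip of $z_{\{v\}}$. Thus the Corollary holds, with constants depending on $\rho$, for search with connected moves and for this form of steepest descent over the ball.

### 3.5 Landscapes That Change

An *update* inserts or deletes some terms that share one scope. Each inserted term has a fresh independent weight, distributed as in Section 2.

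**Theorem 2.** Fix in advance a structure with 0/1 terms and $T$ updates, such that $d_v\le D$ at all times. Perform any descent at the start and after each update. For fixed $k$ and $D$, the expected total work is at most $e^{C\phi}(N+T)$.

**Proof:** The same $A$, $\gamma$ and $H$ serve for all the instances, with $\alpha$ chosen as for (7). Let $h$ and $h'$ belong to two instances that differ by one update with scope $E$. We first show that

$$\mathbb E\sum_v|h_v-h'_v|\le CH. \tag{11}$$

Suppose $h_v>h'_v$. Then $h_v$ is attained by a witness from $v$ to some $u$, with $\ell$ edges. Let $L$ be the distance from $v$ to $E$ in the instance of $h$.

Variables outside $E$ lie in the same terms in both instances. If $L>\ell+Z_u$, then the witness path and its firm variables are unchanged. For each $z<Z_u$, the failure of (i) or (ii) at $u$ is also unchanged, because it occurs within distance $Z_u$ of $u$. Then $h'_v\ge h_v$, a contradiction.

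So $\ell+Z_u\ge L$. Summing (7) over $\ell$ with $z=(L-\ell-1)^+$ gives $\Pr[h_v>h'_v]\le CA^{-5L}$. By Cauchy–Schwarz,

$$\mathbb E(h_v-h'_v)^+\le CHA^{-5L/2}.$$

By (1), at most $kA^{L+1}$ variables lie at distance $L$ from $E$. Summing over $L$, and then exchanging the two instances, proves (11).

An update changes $\Phi$ at the current point by at most

$$D\sum_v|h_v-h'_v|+D\sum_{v\in E}(h_v+h'_v),$$

which has mean at most $CH$. The first and last values of $|\Phi|$ have mean at most $CHN$. So the total decrease of $\Phi$ during descents has mean at most $CH(N+T)$.

Immediately after an update, only variables in $E$ can be improving. By Lemmas 3 and 5, the next descent has work at most $C\sum_{u\in E}h_u$ plus $C\phi$ times its decrease of $\Phi$, both taken in the updated instance. For the first descent, replace $E$ by the set of all variables. Summing these bounds proves the theorem. □

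## 4. DISTINCT OPTIMA AND LOWER BOUNDS

### 4.1 Distinct Local Optima

Cheap iterations would be of little use if they kept returning to the same points. A *subfunction kick* picks a uniformly random subfunction and flips a uniformly random subset of its scope. It falls under case (b) of the Corollary.

We use the bounded differences inequality [8]. Suppose $X$ is a function of $m$ independent inputs, and changing one input changes $X$ by at most $b$. Then $\Pr[X\le\mathbb EX-a]\le e^{-2a^2/(mb^2)}$ for $a>0$.

**Theorem 3.** Take a uniform NK-Landscape, adjacent or random, with fixed $K\ge1$ and large $N$. Use subfunction kicks, accept every iteration, and descend by any rule that does not see future kicks. With probability at least $1-e^{-cN}$ over the landscape, for every $T\le e^{cN}$, the expected number of distinct local minima among $x_1,\dots,x_T$ is at least $cT$.

**Proof:** Let $P_i$ consist of bit $i$ and the first other bit read by subfunction $i$. Call $i$ a *switch* if both bits lie in at most $4k$ subfunctions and, whenever they are equal, flipping either one raises $f$.

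The first condition has probability at least $1/2$, by Markov's inequality. Given it, the second holds if

- table $i$ is at most $1/4$ where the two bits agree and at least $3/4$ elsewhere, and
- all other tables meeting $P_i$ have entries below $1/(8k)$.

So the expected number of switches is $\Omega(N)$. Resampling one subfunction changes this number by at most $1+2k(4k+1)$, and the pair of a switch meets at most $8k$ other pairs. With probability at least $1-e^{-cN}$, we can therefore fix an even number $n=\Omega(N)$ of switches with disjoint pairs.

At a local minimum the two bits of each switch agree, and no descent separates them. Let $\sigma_t\in\{0,1\}^n$ list their values at $x_t$. For each switch $i$, the next kick picks $i$ and flips exactly $P_i$ with probability $2^{-k}/N$. This changes $\sigma_t$ in coordinate $i$ only.

The $n/2$ states preceding $\sigma_t$ occupy at most half of its $n$ Hamming neighbors. It suffices to show that, with probability at least $1/2$, no older state is a Hamming neighbor of $\sigma_t$. Iteration $t+1$ then finds a new minimum with probability at least $2^{-k}n/(4N)$.

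We may assume $t>n/2$. Condition on the run up to time $t-n/2$. Call a switch $i$ *clean* if exactly one of the next $n/2$ kicks picks a scope meeting $P_i$, and that kick picks $i$ and flips either $\emptyset$ or $P_i$. This has probability at least

$$\frac n2\cdot\frac{2^{1-k}}N\Big(1-\frac{8k}N\Big)^{n/2}=\Omega(1).$$

Changing one kick affects at most $2k$ switches. So, for some constant $c_1>0$, at least $c_1N$ switches are clean with probability $1-e^{-\Omega(N)}$.

Given the chosen subfunctions and the set of clean switches, the clean coordinates of $\sigma_t$ are independent fair coins. Thus $\sigma_t$ is a Hamming neighbor of a given older state with probability at most $(N+1)2^{-c_1N}$. A union bound over at most $e^{cN}$ older states, with $c$ small, completes the proof. □

Together with the Corollary, this gives $\Omega(T)$ distinct optima for $O(N+T)$ work, both in expectation. By comparison, each random restart needs expected work at least $N/(2k)$. Indeed, half of the bits are improving on average at a random start. Each of them, or one of its neighbors, must flip, and a flip of $v$ accounts for at most $kd_v$ of them.

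### 4.2 The Dependence on φ

**Theorem 4.** For every sufficiently large $\phi$ there is a landscape of tables on at most 6 bits, with each bit in at most 3 tables, whose entries are independent and uniform on subintervals of $[0,1]$ of length $1/\phi$. It has a start and a pair of bits with the following property. With probability at least $0.99$, every run from this start that always kicks this pair and always accepts makes at least $e^{c\phi}T$ moves in $T$ iterations, for all large $T$.

The same statement holds on structures of linear growth, with $c\phi T$ in place of $e^{c\phi}T$.

The landscape contains many copies of a doubling gadget, in the spirit of the worst case constructions [9, 10]. Noise may disable most of them. A tree carries the energy of the kicks to the copies that still work.

**Proof:**

*Nets as landscapes.* A *net* has places, each holding 0, 1 or 2 tokens, and transitions. Firing a transition removes a token from each of its input places and adds one to each of its output places. Each place will meet at most three transitions, and each transition at most three places. Place $p$ has an energy $E_p\in[0,1]$. The *profit* of a transition is the total energy of its inputs minus that of its outputs.

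Give each transition two bits, read as a Gray code counter modulo 4. At any time, one of its two flips adds 1 and the other subtracts 1. The occupancy $o_p$ is the sum of the counters feeding $p$ minus the sum of those drawing from $p$, modulo 4. The table of $p$ has value $E_po_p$ if $o_p\le2$, and value 5 if $o_p=3$.

A special *refill* transition has no input and feeds a place called the root. It has an extra table, equal to 5 when its counter is odd and 0 when it is even. Add independent noise, uniform on $[0,\eta]$ with $\eta=6/\phi$, to every table entry. Dividing all tables by 6 gives the distribution in the statement. We argue before this scaling.

A point is *legal* if no occupancy is 3 and the refill counter is even. Start at the all-zero point, which is legal. A flip to an illegal point raises one table by at least 3 and lowers at most two others by at most 1 each. Noise changes any gain by at most $3\eta<1$. So descents stay legal, and each move fires a transition other than the refill, forward or backward.

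Call a transition *live* if every forward firing between legal points is improving. A profit above $3\eta$ guarantees this.

*The tree.* Put

$$m=\lfloor\phi/40\rfloor,\qquad \xi=\frac1{2m+2},\qquad s=\lfloor m/400\rfloor,\qquad \ell=200s^2 .$$

Below the root, take a complete binary tree of places of depth $\ell$. A place at depth $i$ has energy $1-(i\bmod m)\xi$.

Let $q$ be a child of $p$. If $m$ does not divide the depth of $q$, add the transition $p\to q$. Otherwise add new places $p'$ and $p''$ for this edge, with energies $1-m\xi$ and $1-(m+1)\xi$, and the transitions

$$p\to p',\qquad p'\to p'',\qquad p'+p''\to q .$$

Every profit is $\xi$, which exceeds $3\eta$ for $\phi>360$. So these transitions are all live.

*The chains.* At each leaf $a_0$ attach new places and transitions

$$a_i\to a_{i+1}+b_i,\qquad b_i\to a_{i+1}\quad(0\le i<s),\qquad a_s\to\emptyset .$$

With $\theta=2^{-s}/6$, set $E_{a_i}=(3\cdot2^{s-i}-2)\theta$ for $i\ge1$, and $E_{b_i}=E_{a_{i+1}}+\theta$. Since a leaf has energy above $1/2$, every profit is at least $\theta$.

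All transitions of a chain are live if every entry in the tables of its $2s+1$ places has noise below $\theta/3$. There are at most $192s$ such entries. Each qualifies with probability $\min(1,\phi2^{-s}/108)\ge2^{-s}$. The $2^\ell$ chains use disjoint tables, so some chain is live except with probability at most $\exp(-2^{\ell-192s^2})<0.01$. Assume that one is.

*The root empties.* Consider a legal local minimum. In the live chain $a_s$ is empty, since otherwise its last transition would give an improving flip. In the same way $b_{s-1},a_{s-1},\dots,b_0,a_0$ are empty.

Now move up the tree. If $q$ is empty and $p\to q$ is a transition, then $p$ is empty. On an edge of the other kind with $q$ empty, a token in $p'$ would enable $p'\to p''$ or $p'+p''\to q$. So $p'$ is empty, and hence so is $p$. It follows that the root is empty.

The kick flips both refill bits. This adds 2 to that counter and yields a legal point with two tokens at the root.

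*Counting moves.* Give a token at depth $i$ the mass $2^{\lfloor i/m\rfloor}$. Tokens in $p'$ and $p''$ have the same mass as tokens in $p$. A token at a leaf has mass $\mu=2^{\lfloor\ell/m\rfloor}\le2^{s/2}$. Give tokens in $a_i$ and $b_i$ the masses $\mu2^{-i}$ and $\mu2^{-i-1}$.

Every move conserves total mass, except that a firing of some $a_s\to\emptyset$ changes it by $\mu2^{-s}$. Each kick adds mass 2, and the total mass is bounded independently of $T$. For large $T$, the number of moves is therefore at least

$$T\,2^s/\mu\ge T\,2^{s/2}\ge e^{c\phi}T .$$

For the second statement take $\ell=0$ and $s=\lfloor\log_2(\phi/109)\rfloor$. The structure is a single chain, so it has linear growth. The chain is always live because $\theta>3\eta$, and $\mu=1$. The same count gives at least $2^sT\ge\phi T/218$ moves. □

The construction also shows that the Corollary needs some condition on the kicks. Fix a large $\phi$ and any $s$, and take many disjoint copies of the net with $\ell=0$. With high probability one copy is live. Kicks aimed at it after seeing the weights cost at least $2^s$ moves per iteration in the long run.

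## 5. CONCLUSIONS AND DISCUSSION

On random NK-Landscapes and smoothed functions of bounded occurrence, constant average cost per move extends to constant average cost per iteration of iterated local search. This confirms the expectation of Whitley and Chen that short random kicks remove the linear cost of a restart. The guarantee does not depend on how improving moves are chosen.

The interaction structure determines how much noise is needed. Under polynomial growth, the cost is at most almost linear in $\phi$. On a branching structure, a kick can reach exponentially many places with little loss of energy, and the rare places where many moves can be made cheaply can dominate the cost.

The results have limits. The constants grow very quickly with $k$ and are not estimates of practical running times. The theorems concern the cost and number of the optima found, and say nothing about their quality. Exact steepest descent obeys the bound on work, but our implementation of it pays a logarithmic factor in time. Statistical lookahead on MAX-kSAT is not covered, because its plateau moves violate (G). Finally, we do not know whether the cost per iteration of steepest descent on uniform NK-Landscapes is polynomial in $K$.
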